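# Domination of Regular Cost Functions over Petri Net Languages, and Promptness Independent of System Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that domination between regular cost functions is decidable over the reachability language of any Petri net. The underlying result concerns runs observed by two kinds of counters. It decides whether counters of the first kind can be kept below one fixed bound while all checked values of the second kind become arbitrarily large. The same alternation of bounds governs Prompt-LTL under bounded fairness. We apply the result to systems of one controller and arbitrarily many identical finite-state processes that communicate by rendezvous and disjunctive guards. Under local bounded fairness, parameterized Prompt-LTL model checking is decidable for these systems, and so is the question whether the time bound can be chosen independently of the number of processes. Under global bounded fairness both problems are undecidable, although they are decidable for LTL.

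## 1 Introduction

Parameterized model checking asks whether a protocol is correct for every number of participants. For a liveness property, a positive answer says nothing about how long one has to wait. Prompt-LTL [16] addresses this with eventualities that must be fulfilled within $k$ steps, for some $k$. Since a scheduler can delay any process, $k$ has to depend on a fairness bound $b$.

Jacobs, Sakr and Zimmermann [13] brought the two topics together and proved cutoffs for Prompt-LTL without the next operator in guarded protocols and token-passing systems. Their work suggests two further questions. First, what happens for pairwise rendezvous, where LTL is decidable [10] but cutoffs need not exist [1]? Second, their definition lets $k$ depend on the number $n$ of processes. Can one decide whether, for every $b$, a single $k$ serves all $n$?

A counterexample to the latter property is a family of runs in which *all* scheduling delays stay bounded while *all* relevant waiting times grow. This is the *domination* problem, the central decision problem for regular cost functions [4,5]. It contains boundedness and divergence as special cases, and it is decidable over regular languages. With arbitrarily many processes, each of which must be treated fairly, we need it over the reachability language of a Petri net or, equivalently, of a vector addition system with states (VASS).

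Several unboundedness problems for VASS are known to be decidable. Demri [8] treats properties of the coverability type. For reachability languages, Czerwiński, Hofman and Zetzsche [6] decide predicates that concern a fixed number of factors of a word. Anand et al. [2] obtain simultaneous unboundedness and downward closures from amalgamation of runs. Domination imposes upper and lower bounds on unboundedly many factors at once. To our knowledge, it was not known to be decidable over VASS reachability languages.

**Motivating Example.** A server switches freely between the states *idle* and *busy*. While busy, it can meet a *ready* client, which becomes *done*. While idle, it can meet a done client, which becomes ready. The formula $\mathbf G(\mathit{busy}\to\mathbf F_{\mathbf p}\,\mathit{idle})$ holds for every $n$, so parameterized model checking accepts the protocol. However, the server can stay busy for $n+1$ steps, so no deadline can be promised without knowing the number of clients. Our procedure detects this.

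**Contributions.** The main result is that domination is decidable over VASS reachability languages (Theorem 1 and Corollary 1). For rendezvous systems, it answers both questions above under local bounded fairness (Theorem 2). Under global bounded fairness, promptness makes model checking of these systems undecidable (Theorem 3).

The proof follows the outline of the reachability algorithm of Mayr, Kosaraju and Lambert [20,15,17], with a termination measure adapted from Leroux and Schmitz [19]. That algorithm rests on linear equations and pumping, which do not suffice here: a loop with boundedly many iterations may be unable to change the order of magnitude of a value. The main new ingredient is a continuous relaxation that tracks orders of magnitude. We prove that it has a normal form of bounded length (Lemma 5) and show when it can be turned back into exact runs (Lemma 9).

## 2 Cost Counters and BS-Expressions

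### 2.1 VASS with Cost Counters

Every letter $a$ of a finite alphabet $\Sigma$ has an *effect* $\Delta(a)\in\mathbb Z^d$, and effects add up along words. For $c,c'\in\mathbb N^d$, write $c\xrightarrow{w}c'$ if $c'=c+\Delta(w)$ and $c+\Delta(u)\ge0$ for all prefixes $u$ of $w$. A *VASS* is a finite graph with edge set $\Sigma$ and with an initial and a final state. A *run* is a path $w$ between these states with $0\xrightarrow{w}0$. If edges are labelled by letters or $\varepsilon$, the labels of the runs form the *reachability language*.

A *cost counter* is given by disjoint sets $\mathit{Inc},\mathit{Res}\subseteq\Sigma$ and a set $\mathit{Chk}\subseteq\mathit{Res}$, whose letters are called increments, resets and checks. Its value is the number of increments since the last reset, or since the start. Each cost counter is declared to be a *B-counter* or an *S-counter*. A word is *$(m,k)$-good* if no B-counter ever exceeds $m$, and every S-counter is at least $k$ just before each of its checks.

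**Theorem 1 (Main Theorem).** *Given a VASS with finitely many B- and S-counters, it is decidable whether there is an $m$ such that for every $k$ some run is $(m,k)$-good.*

For $f,g:\Gamma^*\to\mathbb N\cup\{\infty\}$, we say that $g$ *dominates* $f$ over $L$ if
$$\forall m\ \exists k\ \forall w\in L:\quad g(w)\le m\ \Rightarrow\ f(w)\le k .$$

A B-automaton is a nondeterministic finite automaton with B-counters. It maps a word to the minimum, over accepting runs, of the largest counter value. An S-automaton maps a word to the maximum, over accepting runs, of the least checked value. Up to mutual domination, B-automata, S-automata and cost monadic logic effectively define the same functions, the *regular cost functions* [4,5].

**Corollary 1 (Domination).** *Given a VASS reachability language $L$ and regular cost functions $f,g$, it is decidable whether $g$ dominates $f$ over $L$.*

*Proof.* Take the product of the VASS, a B-automaton for $g$ and an S-automaton for $f$. Domination fails exactly if the product has the property in Theorem 1. ∎

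### 2.2 BS-Expressions

We use the expressions of Bojańczyk and Colcombet [3]:
$$E::=\emptyset\mid\varepsilon\mid a\mid E+E\mid EE\mid E^*\mid E^\flat\mid E^\sharp .$$
For $m,k\ge1$, the language $L_{m,k}(E)$ is obtained by reading $\flat$ as "at most $m$ times" and $\sharp$ as "at least $k$ times". We call the corresponding parse trees *$(m,k)$-trees*. Reading both operators as $*$ gives a regular language $L(E)$ that contains all $L_{m,k}(E)$.

Occurrences of subexpressions are called *nodes*, and they label the vertices of parse trees. A node $G^\circ$ with $\circ\in\{*,\flat,\sharp\}$ is a *loop* with *body* $G$. We always eliminate $\emptyset$ from nonempty expressions, using $\emptyset^*=\emptyset^\flat=\varepsilon$, $\emptyset^\sharp=\emptyset$ and the usual rules.

A sequence of words $(w_\nu)$ *matches* $E$ if there are $m$ and $k_\nu\to\infty$ with $w_\nu\in L_{m,k_\nu}(E)$ for almost all $\nu$. It is *good* if, in the same sense, $w_\nu$ is $(m,k_\nu)$-good. The next two lemmas are versions of closure properties from [3].

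**Lemma 1 (Regular Restriction).** *From $E$ and a regular language $R$ one can compute $E'$ such that $L(E')\subseteq L(E)\cap R$ and, for some constant $c$ and function $\alpha$,*
$$L_{m,ck}(E)\cap R\ \subseteq\ L_{m,k}(E')\ \subseteq\ L_{\alpha(m),k}(E)\cap R\qquad\text{for all }m,k .$$

*Proof.* Take an automaton for $R$ with $c$ states. By induction we construct the restriction $E_{pq}$ of $E$ to words that lead from state $p$ to state $q$. Only loops $G^\circ$ need attention. Kleene's construction gives expressions $K_{pq}$ and $K^+_{pq}$ for all paths, and all nonempty paths, from $p$ to $q$ in the graph with edge labels $G_{rs}$.

For $G^*$ take $K_{pq}$. For $G^\flat$ take $K_{pq}$ with the newly introduced stars replaced by $\flat$. This retains all paths of length at most $m$ and admits only paths whose length is bounded in terms of $m$. For $G^\sharp$ take $\sum_rK_{pr}(K^+_{rr})^\sharp K_{rq}$, since a path with $ck$ edges visits some state $k+1$ times. ∎

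**Lemma 2 (Elimination of Cost Counters).** *From $E$ and a cost counter one can compute an expression matched by exactly those sequences that match $E$ and are good for the counter.*

*Proof.* We transform $E$ bottom-up, changing only $*$- and $\sharp$-loops. Let $G'$ denote the transformed body $G$.

*B-counter.* By Lemma 1, split $G'$ into $G_R$ (words with a reset), $G_I$ (words with an increment and no reset) and $G_0$ (the rest). Put $Y=G_0^*(G_IG_0^*)^\flat$ and $W=Y(G_RY)^*$. Replace $G^*$ by $W$, and $G^\sharp$ by $Y(G_RY)^\sharp+WG_0^\sharp W$.

By induction, the counter is bounded in terms of $m$ on the new languages. Conversely, if the counter is at most $m$, then a stretch of iterations without a reset contains at most $m$ iterations of type $G_I$. Hence a long sequence of iterations contains many of type $G_R$, or many consecutive ones of type $G_0$.

*S-counter.* Let $Z$ be the restriction of $G^*$ to words with an increment and no reset. Let $\checkmark$ be a new letter and put $W=G'+Z^\sharp\checkmark$. Replace $G^*$ by $W^*$, and $G^\sharp$ by $W^\sharp+W^*Z^\sharp\checkmark W^*$. Finally, restrict the whole expression to words in which each check is preceded by a $\checkmark$ with no reset in between, and erase $\checkmark$.

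Sequences matching the result match $E$ and are good. Conversely, take a parse tree for $E$ and a maximal reset-free factor that precedes a check and has $K$ increments. Some vertex has at least $K^{1/|E|}$ children whose subtrees contain one of these increments. For large $K$, it is a $*$- or $\sharp$-vertex. Discard the first and last of these children. The remaining ones, with the siblings between them, lie inside the factor and can be regrouped into at least $K^{1/|E|}-2$ words of $Z$. Different checks use disjoint subtrees, so this can be done for all checks at once. ∎

Start with a regular expression for the paths of the VASS and apply Lemma 2 to each cost counter. This reduces Theorem 1 to the following question, which we settle in Section 4.

> (Q) Given $E$, does some sequence $(w_\nu)$ match $E$ and satisfy $0\xrightarrow{w_\nu}0$ for all $\nu$?

## 3 Rendezvous Systems and Parameterized Model Checking

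**System Model.** The system $A\|B^n$ consists of a finite-state controller $A$ and copies $B_1,\dots,B_n$ of a finite-state template $B$, all starting in their initial states. A local transition carries either a disjunctive guard, which is a set of states, or an action $!a$ or $?a$. There are two kinds of global step:

- One process takes a guarded transition, provided that some other process is in a state of the guard.
- Two distinct processes take transitions labelled $!a$ and $?a$.

These processes *move* in the step. Executions are infinite and record which processes move. We call such systems *rendezvous systems*. They include the disjunctive systems of [13].

**Specifications.** Prompt-LTL extends LTL in negation normal form by $\mathbf F_{\mathbf p}$. With bound $k$, the formula $\mathbf F_{\mathbf p}\psi$ holds at position $t$ if $\psi$ holds somewhere in $[t,t+k]$. A specification $\varphi$ speaks about the states of the *observed* processes $A,B_1,\dots,B_h$.

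**Fairness.** As in [13], an execution is *globally $b$-fair* if every process moves in every interval $[t,t+b]$. It is *locally $b$-fair* if the observed processes do so and every process moves infinitely often.

**Problems.** Fix one of the two fairness notions and $n_0\ge h$. Let $\mathit{Sat}(n,b,k)$ say that all $b$-fair executions of $A\|B^n$ satisfy $\varphi$ with bound $k$.

- The *parameterized model checking problem* (PMCP) asks whether $\forall b\ \forall n\ge n_0\ \exists k:\mathit{Sat}(n,b,k)$.
- The *uniform PMCP* asks whether $\forall b\ \exists k\ \forall n\ge n_0:\mathit{Sat}(n,b,k)$.

We return to these problems in Section 5.

## 4 Decidability for VASS with Cost Counters

Sections 4.1 and 4.2 develop tools for pumping and for large-scale behaviour. Sections 4.3 to 4.5 combine them into an algorithm for (Q). We use the decidability of VASS reachability [20] as a subroutine.

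### 4.1 Coverability

Let $\mathbb N_\omega=\mathbb N\cup\{\omega\}$. An *$\omega$-VASS* has an entry and an exit state and acts on vectors $z\in\mathbb N_\omega^d$. An edge may add an integer vector if the result is nonnegative, test $z\ge u$ for some $u\in\mathbb N_\omega^d$, or set a coordinate to $\omega$. Storing the set of $\omega$-coordinates in the state turns it into an ordinary VASS. The *peak* of a path is the coordinatewise maximum of the vectors on it.

**Lemma 3 (Coverability).** *From $E$ one can compute an $\omega$-VASS $\mathcal V_E$ with the following properties.*

*(a) If $\mathcal V_E$ leads from $z$ to $z'$, then there is $m$ such that, for every $k$ and every finite $c'\le z'$, we have $c\xrightarrow{w}c''\ge c'$ for some finite $c\le z$ and some $w\in L_{m,k}(E)$.*

*(b) Let $(w_\nu)$ match $E$, with $c_\nu\xrightarrow{w_\nu}c'_\nu$ and $c_\nu\le z$. Then $\mathcal V_E$ has a path from $z$ to some $z'$ such that, for infinitely many $\nu$, we have $c'_\nu\le z'$ and all vectors along $w_\nu$ are at most the peak of the path.*

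*Proof.* For $\emptyset$, $\varepsilon$, letters, sums and products use the usual automata constructions. For $G^\flat$, allow any number of passes through $\mathcal V_G$.

For the other loops, let $v$ be $0$ or a unit vector $\mathbf 1_j$. Let $U_v$ be the set of $z$ from which one or more passes through $\mathcal V_G$ lead to a vector $\ge z+v$. This set is upward closed. By Valk and Jantzen [22], the minimal elements of an upward closed set of finite vectors are computable if one can decide whether it has an element below a given vector over $\mathbb N_\omega$. For each fixed set of $\omega$-coordinates of $z$, this is a reachability query: guess two copies of $z$, run on one, and compare with the other. Hence membership in $U_v$ is a computable finite disjunction of tests.

The $\omega$-VASS $\mathcal V_{G^*}$ repeats passes through $\mathcal V_G$ and *accelerations*, which test $z\in U_{\mathbf 1_j}$ and set $z(j)$ to $\omega$. The $\omega$-VASS $\mathcal V_{G^\sharp}$ consists of two copies of $\mathcal V_{G^*}$ joined by the test $z\in U_0$.

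(a) The property composes along a finite path. If $z\in U_v$, then by induction it holds for the pair $z,z+v$ with at least one iteration of $G$. By monotonicity it holds for $z,z+nv$ with at least $n$ iterations and the same $m$. This justifies both the accelerations and the test in $\mathcal V_{G^\sharp}$.

(b) We pass to subsequences freely. Sums, products and $\flat$-loops then follow by induction, because the number of factors is bounded.

Consider $G^*$, ignoring peaks at first. Apply accelerations to $z$ until none adds a new $\omega$, and call the result $z_0$. Given $z_t$, take in each $w_\nu$ the *last* boundary between iterations whose vector is at most $z_t$. If this is the end of the word for infinitely many $\nu$, stop. Otherwise apply the induction hypothesis to the next iteration, and accelerate exhaustively to obtain $z_{t+1}$.

The choice of last boundaries ensures $z_t\not\le z_s$ for $s<t$. If the process never stopped, the set of $\omega$-coordinates would stabilize. Dickson's lemma would then give later indices $s<t$ with $z_s\le z_t$ and $z_s\ne z_t$. So $z_s\in U_{\mathbf 1_j}$ for a finite coordinate $j$, a contradiction.

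If the number of iterations tends to infinity, we can also pass the test $U_0$. Follow the first iterations one by one, using the induction hypothesis, until a vector is at least an earlier one. The earlier one lies in $U_0$. Continue from there as above.

To account for peaks, select in $w_\nu$, for each coordinate, an iteration where it is maximal. Treat these at most $d$ iterations by the induction hypothesis, and the stretches around them as above. For $G^\sharp$, the number of iterations in one of the stretches tends to infinity. ∎

### 4.2 Flows and Fluid Paths

**Example.** The following variant of the doubling gadget of [12] shows what equations miss. Let
$$E=(p\,q^\sharp)^\sharp\,(a^*b^*)^\flat\,r^*,$$
with effects $p=(1,0,0)$, $q=(0,0,1)$, $a=(-1,1,0)$, $b=(2,-1,0)$ and $r=(-1,0,-1)$. To return to $0$, the middle loop must multiply the first coordinate by at least $k$. The counting equations allow this in one iteration, and all coordinates can be made large. But an iteration at most doubles the sum of the first two coordinates, so no $m$ works for all $k$.

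**Flows.** A *flow* of $E$ assigns numbers to nodes such that $f(G+H)=f(G)+f(H)$ and $f(GH)=f(G)=f(H)$. Counting the labels in a collection of parse trees gives a flow. Let $\Delta_G(f)=\sum_af(a)\Delta(a)$, where $a$ ranges over the letter nodes in $G$, and let $\Delta(f)=\Delta_E(f)$.

Fix a set $J$ of coordinates. The *$J$-width* of a word is the maximum of $|\Delta(u)(j)|$ over its factors $u$ and $j\in J$. Its *width* is the same maximum over all coordinates. A nonnegative flow is *$(m,k,J)$-admissible* if, at all nodes of the respective form,
$$f(G)\le m f(G^\flat),\qquad f(G)\ge k f(G^\sharp),\qquad |\Delta_G(f)(j)|\le m f(G)\quad(j\in J).$$
A *source* of $f$ is a loop $G^\circ$ with $f(G^\circ)=0<f(G)$.

**Lemma 4 (Realization).** *For all $E$ and $m$ there is $m'$, independent of $k$, such that every $(m,k,J)$-admissible integer flow $f$ without sources is the flow of $f(E)$ many $(m,k)$-trees, each yielding a word of $J$-width at most $m'$.*

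*Proof.* We use induction on $E$, where only loops $E=G^\circ$ need an argument. Let $p=f(E)$ and $q=f(G)$. We may assume that both are positive. We have $q$ trees for $G$, each of $J$-width at most some $m_G$.

The Steinitz lemma [11] states that vectors of norm at most $1$ in $\mathbb R^d$ with sum $0$ can be ordered so that all partial sums have norm at most $d$. So we can order the trees such that, on $J$, the effect of the first $t$ is within $2dm_G$ of $\frac tq\Delta(f)$. Cut the list into $p$ consecutive groups of size $\lfloor q/p\rfloor$ or $\lceil q/p\rceil$. These sizes respect the bounds $m$ and $k$. For $t\le q/p+1$ and $j\in J$ we have $\frac tq|\Delta(f)(j)|\le m+m_G$. Hence each group has $J$-width at most $m+(4d+3)m_G$. ∎

**Fluid Paths.** Let $E$ be a loop. A *step* is an admissible flow with $f(E)=0$ and at most one source. A nonzero step is supported inside the body of its source, which is not a $\flat$-loop. Every step has effect $0$ on $J$.

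A *fluid path* is a sequence of nonnegative vectors $p_0,\dots,p_q$ with steps $s_t$ such that $p_t=p_{t-1}+\Delta(s_t)$. For a number $N$, an *$N$-plan* from $p$ to $p'$ consists of:

- a fluid path of $N$ steps from $p$ to a vector $p^\uparrow$, called the *summit*;
- a fluid path of $N$ steps from a vector $p^\downarrow$ to $p'$;
- $N$ further steps $s_t$ with $p^\downarrow=p^\uparrow+\sum_t\Delta(s_t)$ and, for all coordinates $j$,
$$\sum_t|\Delta(s_t)(j)|\le m\cdot\min\bigl(p^\uparrow(j),p^\downarrow(j)\bigr).\tag{1}$$

The *total flow* of a path or plan is the sum of all its steps. A plan *unfolds* into a fluid path of $(m+2)N$ steps through its summit: repeat $s_1/m,\dots,s_N/m$ for $m$ rounds. Every round starts on the segment from $p^\uparrow$ to $p^\downarrow$, so (1) keeps all vectors nonnegative.

**Orders of Magnitude.** Let $\mathbb P$ be the real vector space of finite sums $\sum_ra_rX^r$ with $r\in\mathbb Q$, ordered by their values for large $X$. Put $\deg0=-\infty$, and take degrees of vectors entrywise. A flow, path or plan over $\mathbb P$ is admissible if there is $m$ such that, for every $k$, the conditions above hold for all large $X$. For a nonnegative flow this means
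$$\deg f(G)\le\deg f(G^\flat),\qquad f(G^\sharp)=0\ \text{ or }\ \deg f(G)>\deg f(G^\sharp),\qquad\deg\Delta_G(f)(j)\le\deg f(G).\tag{2}$$

As in continuous Petri nets [9], we will take small fractions of steps at both ends of a path and join the results by a nearly straight line. The additional difficulty is that a path may climb through arbitrarily many orders of magnitude.

**Lemma 5 (Normal Form).** *One can compute $N=N(E)$ such that every fluid path over $\mathbb P$ can be replaced by an $N$-plan over $\mathbb P$ with the same endpoints and total flow. Its summit is positive in every coordinate that is positive somewhere on the path.*

*Proof.* Let $D=\max_t\deg p_t$. For a set $\tau$ of nodes, let $S_\tau$ be the sum of the steps of the path with support $\tau$. This is again a step.

We define a transition system on degree vectors $\sigma\in(\mathbb Q\cup\{-\infty\})^d$. A step $s$ over $\mathbb P$ with support $\tau$ is *allowed* at $\sigma$ if

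- $\deg s\le\deg S_\tau$, and
- $\deg\Delta(s)(j)\le\sigma(j)$ whenever $\Delta(s)(j)<0$.

It leads to $\max(\sigma,\deg\Delta(s))$. The steps of the given path lead from $\deg p_0$ to $D$, the state after $t$ steps being $\max_{t'\le t}\deg p_{t'}$.

An order automorphism of $\mathbb Q$ acts on $\mathbb P$ by renaming exponents. This action is linear and preserves signs and (2). If the automorphism fixes the finite entries of $D$ and of all $\deg S_\tau$, then it preserves the transition system and the target $D$. So a shortest sequence from $\deg p_0$ to $D$ meets each orbit under these automorphisms at most once. An orbit is determined by how the entries of $\sigma$ compare with each other, with $-\infty$, and with the at most $d+|E|2^{|E|}$ fixed rationals. Choose $N$ to bound both the number of orbits and $2^{|E|}$.

If $p\ge0$ and $s$ is allowed at $\deg p$, then for all small real $\epsilon>0$ the vector $p+\epsilon\Delta(s)$ is nonnegative and has degree $\max(\deg p,\deg\Delta(s))$. Scaling the steps of a shortest sequence thus gives a fluid path of at most $N$ steps from $p_0$ to some $p^\uparrow$ of degree $D$. The same argument on the reversed path gives a fluid path from some $p^\downarrow$ of degree $D$ to $p_q$.

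Since $\deg s\le\deg S_\tau$, we can choose the factors $\epsilon$ so that the scaled steps of support $\tau$ sum to at most $S_\tau/2$. Subtract them from $S_\tau$. The remainder $M_\tau$ has the support and degrees of $S_\tau$. It also satisfies the last condition in (2), because every term of the difference has degree at most $\deg S_\tau(G)$ there. So $M_\tau$ is a step.

All steps involved have effects of degree at most $D$. Hence $\deg\Delta(M_\tau)\le D$, which gives (1) for some $m$. Take the $M_\tau$ as middle steps and pad with zero steps. ∎

### 4.3 Schemes

A *scheme* is a sequence $x_0E_1x_1\cdots E_rx_r$, where each $E_i$ is a *leaf* (a letter or $\varepsilon$) or a loop, and $x_i\in(\mathbb N\cup\{\top\})^d$. Entries $\top$ are *free*. A *solution* is a sequence, indexed by $\nu$, of computations
$$c_{0,\nu}\xrightarrow{w_{1,\nu}}c_{1,\nu}\ \cdots\ \xrightarrow{w_{r,\nu}}c_{r,\nu}$$
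in which $c_{i,\nu}$ agrees with the numerical entries of $x_i$ and $(w_{i,\nu})_\nu$ matches $E_i$. We fix witnessing parse trees. Every expression is a sum of products of leaves and loops, so (Q) reduces to the solvability of schemes.

For a loop $E$, let $V(E)$ be the real span of $\Delta(L(E))$. The loop *fixes* coordinate $j$ if all vectors of $V(E)$ vanish there. Let $K(E)$ be the rational polyhedral cone of effects of nonnegative flows. Everywhere positive flows exist, so the relative interior of $K(E)$ consists of their effects. Positive integer flows are realized by parse trees for $L(E)$, so $K(E)$ spans $V(E)$.

The *rank* of a scheme is $(n_d,\dots,n_0,s)$, ordered lexicographically. Here $n_t$ counts the loops $E_i$ with $\dim V(E_i)=t$, and $s$ counts all nodes and free entries. We use three operations.

1. *Instantiation* replaces a free entry by a number.
2. *Deletion* replaces a node of a loop $E_i$ by $\emptyset$ and simplifies. The scheme is dropped if $E_i$ becomes $\emptyset$.
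3. *Bounding* takes a loop $E_i$, an integer linear form $\lambda$ that does not vanish on $V(E_i)$, and $\beta\in\mathbb N$. By Lemma 1, it restricts $E_i$ to words all of whose prefixes $u$ satisfy $|\lambda\Delta(u)|\le\beta$. It expands the result into a sum of products and substitutes each product for $E_i$, with free vectors between the factors.

Each operation lowers the rank. For bounding, let $H$ be a new loop and $w\in L(H)$. For suitable $u,v$, all words $uw^nv$ lie in $L(E_i)$ and obey the bound. Hence $V(H)\subseteq V(E_i)\cap\ker\lambda$.

A solution of a resulting scheme always gives a solution of the original one. A *refinement* of a scheme is a finite set of schemes, each obtained by one operation, that contains a solvable scheme whenever the original is solvable.

A scheme is *clean* if the following hold.

- **(C1)** There are $c_i\in\mathbb N^d$ agreeing with $x_i$, such that $c_i-c_{i-1}$ is $\Delta(E_i)$ for a leaf, and is the effect of a nonnegative integer flow $f_i$ for a loop.
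- **(C2)** There are $e_i\in\mathbb N^d$, positive exactly at the free entries of $x_i$, such that $e_i-e_{i-1}$ is $0$ for a leaf, and is the effect of an everywhere positive integer flow $g_i$ for a loop.
- **(C3)** If a loop $E_i$ fixes $j$ and $x_{i-1}(j)$ is a number, then $x_{i-1}(j)+\Delta(u)(j)\ge0$ for all prefixes $u$ of words in $L(E_i)$.

**Lemma 6 (Cleaning).** *Cleanness is decidable, and for a scheme that is not clean one can compute a refinement.*

*Proof.* Conditions (C1) and (C2) are integer linear programs. If (C1) fails, the empty set is a refinement.

If $E_i$ fixes $j$, two prefixes that end at the same letter node have a common completion, and hence the same effect on $j$. This decides (C3). If it fails, no solution uses the offending node, and we delete it.

Suppose that (C1) holds and (C2) fails. Describe each $K(E_i)$ inside $V(E_i)$ by inequalities $\lambda\ge0$, with integer forms that do not vanish on $V(E_i)$. Let $P$ be the nonempty polyhedron of tuples $(c_i)$ that satisfy the real relaxation of (C1). The forms $c_i(j)$ for free entries, and the forms $\lambda(c_i-c_{i-1})$, are nonnegative on the recession cone of $P$. If each were positive somewhere on that cone, adding rational witnesses and scaling would give (C2). So one of them vanishes on the cone, and it has a computable bound $\beta$ on $P$.

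If this form is $c_i(j)$, instantiate the entry by $0,\dots,\beta$. Otherwise, note that $\lambda\Delta\ge0$ on the regular language $L(E_i)$. Prefixes and suffixes of its words have completions of bounded length, so they satisfy $\lambda\Delta\ge-\gamma$ for a computable $\gamma$. In a solution, all prefixes of $w_{i,\nu}$ therefore satisfy $-\gamma\le\lambda\Delta\le\beta+\gamma$. Apply bounding. ∎

### 4.4 Profiles

A *profile* of a scheme consists of:

- for each $i$, a set $I_i$ of coordinates that are free in $x_i$;
- for each loop $E_i$, a set $J_i$ of coordinates disjoint from $I_{i-1}\cup I_i$;
- for each loop $E_i$, a set $O_i$ of its nodes that contains the body of every $\sharp$-loop but not the root.

A solution *has* this profile if:

- $c_{i,\nu}(j)$ tends to infinity for $j\in I_i$ and is bounded otherwise;
- the maximum of coordinate $j$ along $w_{i,\nu}$ is bounded for $j\in J_i$ and tends to infinity otherwise;
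- the number of vertices labelled $G$ in the tree of $w_{i,\nu}$ tends to infinity for $G\in O_i$ and is bounded otherwise.

Every solution has a subsequence that either avoids some $\sharp$-node or has a profile.

A *pump* for a loop $E_i$ and a profile is a family of words $(u_k)_{k\ge1}$ such that, for some $m$:

- **(P1)** $u_k$ has $J_i$-width at most $m$, and an $(m,k)$-tree for $E_i$ with at most $m$ vertices labelled outside $O_i$.
- **(P2)** For $j\notin I_{i-1}$, every prefix of $u_k$ has $j$-effect at least $-x_{i-1}(j)$ if this entry is a number, and at least $-m$ otherwise.
- **(P3)** $\Delta(u_k)(j)\ge k$ for $j\notin I_{i-1}\cup J_i$. Also, $\Delta(u_k)(j)\ge1$ if $x_{i-1}(j)$ is a number and $E_i$ does not fix $j$.

A *backward pump* is defined in the same way with $x_i$ and $I_i$, reading words backwards and negating effects.

**Lemma 7 (Pumping or Bounding).** *Given a profile and a loop $E_i$, an algorithm either correctly reports that a pump exists, or returns $\beta$ with the following property. Every solution with this profile has a subsequence in which some coordinate not fixed by $E_i$ stays at most $\beta$ along $w_{i,\nu}$. The same holds for backward pumps.*

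*Proof.* For each $j\in J_i$, add a mirror coordinate on which all letters have the opposite effect. Add a budget coordinate, and insert before every node outside $O_i$ a letter that decrements it. Call the result $\hat E$. Let a new letter $a$ increment all new coordinates, and all free coordinates of $x_{i-1}$ outside $I_{i-1}$.

Start $\mathcal V_{a^\flat\hat E}$ in the vector that has the numerical entries of $x_{i-1}$, is $\omega$ on $I_{i-1}$, and is $0$ elsewhere. Let $Z$ be the set of coordinates that are numerical in $x_{i-1}$ and not fixed by $E_i$. Ask whether the exit is reachable with $\omega$ in all original coordinates outside $J_i$, and with a value above $x_{i-1}(j)$ for all $j\in Z$. This is an ordinary coverability query. If the answer is yes, Lemma 3(a) yields a pump, with the new coordinates enforcing (P1).

Otherwise, let $\beta$ be the largest finite entry in the Karp–Miller graph [14] of the associated ordinary VASS. Recall three properties of this graph. It traces every path, exactly on the coordinates that it has not accelerated. Accelerated coordinates remain accelerated. Every label is a limit of reachable configurations.

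Suppose that a solution with the profile exceeds $\beta$ in every coordinate of $Z$ along $w_{i,\nu}$, for almost all $\nu$. Prefix its words by a sufficiently large fixed power of $a$ and apply Lemma 3(b). We obtain a path to the exit whose peak is $\omega$ in the original coordinates outside $J_i$, and exceeds $\beta$ on $Z$. Entries $\omega$ persist to the end of the path. Every other coordinate of $Z$ is accelerated in the corresponding Karp–Miller node. So the answer to the query is yes, a contradiction. ∎

A profile is *feasible* if there is $m$ such that, for every $k$, there are real vectors $h_i\ge0$ with support $I_i$ satisfying the following:

- For a leaf $E_i$, we have $h_i=h_{i-1}$.
- For a loop $E_i$, there is an $N(E_i)$-plan from $h_{i-1}$ to $h_i$ with parameters $(m,k,J_i)$. Its total flow has support $O_i$, and its summit is positive outside $J_i$.

By monotonicity, $m$ and $k$ may range over the reals. Feasibility is thus a first-order sentence over the real field, and is decidable [21]. The next two lemmas relate it to solvability, one for each direction.

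**Lemma 8 (From Solutions to Plans).** *The profile of a solution is feasible.*

*Proof.* We pass to subsequences freely.

*Factorization.* Fix a loop $E_i$. For each coordinate, mark a letter of $w_{i,\nu}$ after which it attains its maximum, unless it does so at the start. A *stretch* is a list of consecutive subtrees below one $*$- or $\sharp$-vertex. A sequence of nonempty stretches is *dense* if the count of each label is either always $0$ or tends to infinity.

We claim that $w_{i,\nu}$ factors into a fixed number of single letters and dense stretches, such that marked letters are single and only boundedly many vertices lie outside the stretches. The proof is by induction on the expression. Sums, products and $\flat$-loops have boundedly many children, to which the induction hypothesis applies.

At any other loop, set aside the children that contain a mark. This leaves boundedly many stretches, and in each of them every count may be assumed constant or divergent. If some label has a positive constant count in a stretch, set aside the trees of that stretch that contain it. This leaves boundedly many stretches with fewer labels. Eventually all stretches are empty or dense. Boundedly many trees have been set aside, and the induction hypothesis applies to them. This proves the claim.

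*Passage to $\mathbb P$.* Collect the vectors at all cut points and the label counts of all dense stretches, over the whole scheme, into one vector $v_\nu$ of fixed dimension. On a subsequence,
$$v_\nu=t_{1,\nu}b_1+\dots+t_{\ell,\nu}b_\ell+O(1),\qquad t_{s,\nu}\to\infty,\qquad t_{s+1,\nu}/t_{s,\nu}\to0 .$$
To see this, take a limit direction $b_1$ if the sequence is unbounded, project orthogonally to it, and repeat.

Put $v=\sum_sb_sX^{\ell+1-s}$. A linear form vanishes at $v$ exactly if it is bounded on $(v_\nu)$. Otherwise its sign and order of growth on $(v_\nu)$ are determined by the first $b_s$ on which it is nonzero. That vector also determines its sign and degree at $v$.

Consider the flow of a dense stretch, extended by $0$ to all of $E_i$. Inside the stretch, the admissibility inequalities hold for a fixed $m$ and for $k_\nu\to\infty$. The inequalities for $J_i$ hold because these coordinates are bounded. For the same reason, the $J_i$-effect of the whole stretch is bounded and becomes $0$ in $v$. So the corresponding part of $v$ satisfies (2). By density it has exactly one source, so it is a step.

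Single letters have effect $0$ in $v$. For each loop we thus obtain a fluid path over $\mathbb P$. Its endpoints have supports $I_{i-1}$ and $I_i$, and its total flow has support $O_i$. Because of the marks, every coordinate outside $J_i$ is positive somewhere on it. Apply Lemma 5, and substitute large numbers for $X$. ∎

**Lemma 9 (From Plans to Solutions).** *A clean scheme is solvable if it has a feasible profile for which every loop has a pump and a backward pump.*

*Proof.* For each $k$ we construct a computation whose $i$th word lies in $L_{m^*,k}(E_i)$, with $m^*$ independent of $k$. Throughout, *bounded* means bounded independently of $k$ and of the numbers $T_0,T$ chosen below.

Take the plans for parameters $m$ and $k+1$. Their conditions are Boolean combinations of rational linear constraints, so we may take them rational. Unfold them, and scale all data by a common factor so that every nonzero entry is an integer at least $k$.

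Fix a loop $E=E_i$. We drop the index $i$, and use superscripts $-$ and $+$ for data at its left and right end. So $c^\pm,f$ come from (C1), and $e^\pm,g$ from (C2). We have a fluid path $h^-=p_0,\dots,p_q=h^+$ with nonzero steps $s_1,\dots,s_q$, where $q$ is bounded. Let $\bar s$ be its total flow and $p_{t_0}$ its summit. Call an integer flow $\rho$, of arbitrary sign and depending on $k$, *tame* if $\rho(G)$ and $\Delta_G(\rho)(j)$ are bounded for all $G\notin O$ and $j\in J$.

**Claim.** Let $\rho$ be tame and positive outside $O$. For all sufficiently large $T_0$, there is a word of effect $\Delta(\rho+T_0\bar s)$ that uses every node, has bounded $J$-width, and lies in $L_{m',k}(E)$ for a bounded $m'$.

For large $T_0$, the flow $\rho+T_0\bar s$ is positive. We check that it is $(m'',k,J)$-admissible for a bounded $m''>m$. An inequality whose right-hand node lies in $O$ holds strictly for $\bar s$ with these parameters, so it holds for large $T_0$. For a right-hand node outside $O$ there are three cases.

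- If $G^\flat\notin O$, then $G\notin O$, so both values are positive and bounded.
- If $G^\sharp\notin O$, then $G\in O$, so the left side grows with $T_0$.
- If $G\notin O$ and $j\in J$, then $\Delta_G(\bar s)(j)=0$, and tameness suffices.

Lemma 4 gives boundedly many trees, since the root is outside $O$. As $E$ is a loop, we can concatenate their words. This proves the claim.

**Construction.**

1. *Contexts.* Apply the claim to $g$ and fix one resulting word $\theta$. Its flow $f_\theta$ is tame. For each $t$, write $\theta=\alpha_t\beta_t$ by cutting at the start of an instance of the source of $s_t$.

2. *Steps.* Apply Lemma 4 to the source of $s_t$, with the flow $s_t$ changed to $1$ at that node. This gives a word $y_t$ of effect $\Delta(s_t)$ and bounded $J$-width. Its effect on $J$ is $0$, and the source is not a $\flat$-loop. So for every $T$, the word $Y_t=\alpha_ty_t^T\beta_t$ has bounded $J$-width and lies in $L_{m',k}(E)$ for a bounded $m'$.

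3. *Pumps.* Choose $H\ge k$ larger than $q\cdot\mathrm{width}(\theta)+\max_t\mathrm{width}(y_t)$. Let $u$ and $v$ be the members with index $H$ of the pump and the backward pump. Their flows $f_u,f_v$ are tame by (P1).

4. *Corrections.* Call $j$ *rigid* if $E$ fixes $j$ and $x^-(j)$ is a number. By (C2), one may equally use $x^+(j)$ here. Choose $M\ge1$, independent of $k$, such that the tame flows
$$f-qf_\theta+Mg\qquad\text{and}\qquad Mg-f_u-f_v$$
are positive outside $O$. Also require that $a=Me^-+\Delta(u)$ and $b=Me^+-\Delta(v)$ are at least $1$ in every nonrigid $j\in J$. This is possible by (P3) for numerical entries and by (P1) for free entries. Let $z$ and $y$ be the words that the claim gives for these two flows and a large $T_0$.

Now put
$$w=u^n\;Y_1\cdots Y_{t_0}\;z\,y^n\;Y_{t_0+1}\cdots Y_q\;v^n,$$
$$C_i=c_i+(n+1)Me_i+\bigl(T+(n+1)T_0\bigr)h_i .$$
The numbers $M,n,T_0,T$ are common to all loops and are chosen sufficiently large in this order. Only $T_0$ and $T$ depend on $k$.

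Each $C_i$ agrees with $x_i$, and a leaf $E_i$ leads from $C_{i-1}$ to $C_i$. For a loop, adding up effects gives
$$\Delta(w)=\Delta(f)+(n+1)M\Delta(g)+\bigl(T+(n+1)T_0\bigr)\Delta(\bar s)=C^+-C^- .$$
The word $w$ is a concatenation of $3n+q+1$ words of $L_{m',k}(E)$, with $m'$ bounded. So it lies in $L_{m^*,k}(E)$ for a bounded $m^*$. It remains to check that no coordinate $j$ becomes negative.

*Case 1: $j$ is rigid.* This follows from (C3).

*Case 2: $j\in J$ is not rigid.* After $u^n$ the value is at least $na(j)\ge n$. If $x^-(j)$ is a number, then $u^n$ can be executed by (P2) and (P3). Otherwise the value is at least $n$ before and after $u^n$, hence also between the copies of $u$. This suffices once $n$ exceeds the $J$-width of $u$. The suffix $v^n$ is symmetric.

We have $\Delta(y)(j)=b(j)-a(j)$. So between $u^n$ and $v^n$, after $t$ complete copies of $y$, the value is at least
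$$(n-t)a(j)+tb(j)-W\ \ge\ n-W .$$
Here $W$ is the sum of the $J$-widths of $Y_1,\dots,Y_q,z,y$. It has a bound that does not depend on $n$, so a constant $n$ suffices.

*Case 3: $j\notin J$.* The prefix $u^n$ can be executed and ends with a value at least $Tp_0(j)+H$. For $j\notin I^-$, this follows from (P2) and (P3) once $n$ exceeds the constant in (P2). For $j\in I^-$, it holds once $T_0\ge H+\mathrm{width}(u)$.

Along $Y_1\cdots Y_{t_0}$, the effect of every prefix is within $H$ of $T(p-p_0)$, for some $p$ on a segment of the fluid path. So the value stays nonnegative and ends at least at $Tp_{t_0}(j)\ge T$. The suffix $Y_{t_0+1}\cdots Y_qv^n$ is symmetric. Finally, $zy^n$ does not depend on $T$, so we choose $T$ larger than its width. ∎

### 4.5 The Algorithm

*Proof of Theorem 1.* We decide the solvability of a scheme as follows.

1. If it is not clean, recurse on the refinement from Lemma 6.
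2. Otherwise, run Lemma 7 for every feasible profile, every loop and both directions. If all pumps are reported for some feasible profile, answer yes.
3. Otherwise, let $\beta$ be the largest bound returned, or $0$ if there is none. Recurse on all schemes obtained by deleting one $\sharp$-node, or by bounding by $\beta$, in one loop, one coordinate that the loop does not fix.

A recursive step answers yes if one of its calls does. Step 2 is correct by Lemma 9.

Step 3 produces a refinement. Indeed, a solution has a subsequence that avoids a $\sharp$-node or has a profile. In the first case it solves a scheme obtained by deletion. In the second case the profile is feasible by Lemma 8, so Lemma 7 returned a bound for it. A further subsequence then solves a scheme obtained by bounding.

The recursion is finitely branching and lowers the rank, so it terminates. This decides (Q). ∎

## 5 Promptness in Rendezvous Systems

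Table 1 lists the results of this section.

*Table 1. Rendezvous systems with a controller.*

| | Local bounded fairness | Global bounded fairness |
|---|---|---|
| LTL, PMCP (cf. [10]) | decidable | decidable |
| Prompt-LTL, PMCP | decidable | undecidable |
| Prompt-LTL, uniform PMCP | decidable | undecidable |

### 5.1 Local Bounded Fairness

**Theorem 2 (Decidability under Local Bounded Fairness).** *For rendezvous systems and Prompt-LTL under local bounded fairness, the PMCP and the uniform PMCP are decidable. For a positive instance of the uniform PMCP and a given $b$, the least $k$ that works for all $n\ge n_0$ is computable.*

*Proof.* We combine the alternating-colour technique [16] with an encoding of fair lassos in the style of [10].

Let a new proposition $\#$ mark positions. Obtain the LTL formula $\varphi^\#$ by replacing every $\mathbf F_{\mathbf p}\psi$, inductively, by
$$\neg\#\ \mathbf U\ \bigl(\psi\vee(\#\wedge\mathbf X(\neg\#\ \mathbf U\ \psi))\bigr).$$
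This says that $\psi$ holds after passing at most one mark. Since $\mathbf F_{\mathbf p}$ occurs only positively, we have:

- (i) If marks are more than $k$ apart, then $\varphi$ with bound $k$ implies $\varphi^\#$.
- (ii) If every $(k+1)$st position is marked, then $\varphi^\#$ implies $\varphi$ with bound $2k+2$.

Take a Büchi automaton for $\neg\varphi^\#$. We build a VASS that keeps the automaton and the observed processes in its state, and counts the other processes by local state. It works in five phases.

1. Create the unobserved processes, for some $n\ge n_0$.
2. Simulate a marked path $u$ whose last step is marked.
3. Move the counts into two new copies. Clear a "moved" flag for every process of the first copy and for every observed process.
4. On the first copy, simulate a marked path $v$ whose last step is marked, setting the flag of each process that moves. Require that $v$ visits an accepting state, moves all observed processes, and returns them and the automaton to their states after $u$.
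5. Cancel flagged processes of the first copy against processes of the second copy in the same local state.

Reaching $0$ ensures that every process moves in $v$, and that $v$ restores the configuration up to a permutation of unobserved processes. Repeating $v$ with permuted roles gives an accepted execution $uv^\omega$ in which every process moves infinitely often.

Add an S-counter that counts unmarked steps and is checked at marks. For each observed process, add a B-counter that counts the steps since its last move.

An $(m,k)$-good run yields a locally $2m$-fair execution, which by (i) violates $\varphi$ with bound $k$. Conversely, take a locally $b$-fair execution that violates $\varphi$ with bound $2k+2$. Mark it as in (ii) and fix an accepting run of the automaton. There are two positions just after marks that have the same global state and automaton state, and between which every process moves and an accepting state occurs. They give a $(b,k)$-good run.

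Thus the uniform PMCP fails exactly if the VASS has the property in Theorem 1. For the PMCP, add a B-counter that counts process creations and is never reset. For a fixed $m$, only finitely many $n$ then occur, and one of them provides violations for all $k$.

Finally, for fixed $b$ and $k$, both the specification and the fairness of the observed processes are $\omega$-regular. The same construction without cost counters reduces $\forall n\ge n_0:\mathit{Sat}(n,b,k)$ to VASS non-reachability. So we can search for the least $k$. ∎

### 5.2 Global Bounded Fairness

For LTL, the two fairness notions give the same problem. A fair counterexample in a finite system can be chosen ultimately periodic, and is then globally $b$-fair for some $b$. With prompt eventualities, global fairness can express zero tests.

**Theorem 3 (Undecidability under Global Bounded Fairness).** *For rendezvous systems under global bounded fairness, the PMCP and the uniform PMCP are undecidable. This holds for a fixed three-state template $B$ and the formula*
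$$\varphi=\mathbf G\neg\mathit{halt}\ \vee\ \mathbf F(\mathit{start}\wedge\mathbf F_{\mathbf p}\,\mathit{end}),$$
*where $\mathit{halt}$, $\mathit{start}$ and $\mathit{end}$ denote sets of controller states.*

*Proof.* A globally $b$-fair execution has at most $2(b+1)$ processes, so the two problems coincide. We reduce from the halting problem for two-counter machines, with $n_0=1$.

Template $B$ has states $0,1,2$, of which $0$ is initial. Its transitions are $0\xrightarrow{?\mathit{inc}_i}i$ and $i\xrightarrow{?\mathit{dec}_i}0$ for $i\in\{1,2\}$, and $q\xrightarrow{?\mathit{tick}_q}q$ for all $q$.

The controller follows the program, using $!\mathit{inc}_i$ and $!\mathit{dec}_i$. For the zero branch of a test on counter $i$, it passes through fresh states *start*, *wait* and *end*, by transitions with trivial guards. The state *wait* has self-loops $!\mathit{tick}_q$ for $q\ne i$. The state *halt* has such loops for all $q$.

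Suppose that the machine halts. Choose $n\ge1$ at least as large as the sum of the counters ever gets. Simulate the computation faithfully. Tick all processes in a fixed cyclic order, for $k$ rounds at each zero test and forever in *halt*. The number $\ell$ of steps other than ticks does not depend on $k$. So this execution is globally $(\ell+n)$-fair, and it violates $\varphi$ with bound $k$.

Conversely, suppose that some $n$ and $b$ admit violations for all $k$, and take $k=b+3$. The execution reaches *halt*, and every visit to a state *wait* contains at least $b+1$ consecutive ticks. Every process moves during these ticks, so none is in the tested state $i$. Hence all zero tests are correct, and the machine halts. ∎

## 6 Conclusions

Domination between regular cost functions remains decidable when words range over a Petri net reachability language. For rendezvous systems under local bounded fairness, this decides whether a Prompt-LTL guarantee holds for every system size, and whether its time bound can be made independent of that size. Under global bounded fairness, a single prompt eventuality makes both problems undecidable. That reduction uses both rendezvous and a controller, so it does not apply to purely disjunctive systems.

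The problem in Theorem 1 contains VASS reachability and is therefore Ackermann-hard [7,18]. We have not proved a matching upper bound, and leave its exact complexity open.
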